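# A Tight Lower Bound on Shortest Path Computations in the Improved Scaling Cycle-Canceling Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The improved scaling cycle-canceling algorithm of Sokkalingam, Ahuja and Orlin is a primal capacity scaling method for the minimum cost flow problem. For $n$ nodes, $m$ arcs and supplies of magnitude at most $U$, their analysis allows $O(\min\{\log(nU), m\log n\})$ scaling phases, with $O(m)$ shortest path computations in each. In this paper, we show that both the number of phases and the total number of shortest path computations attain these bounds on sparse networks, and that no selection rule avoids this. For all large $m$ and all $U\ge m$, we construct an uncapacitated network with $\Theta(m)$ nodes and arcs, together with a feasible starting flow. Every execution from this flow performs $\Omega(\min\{\log U, m\log m\})$ phases and $\Omega(m\min\{\log U, m\log m\})$ shortest path computations, each of which cancels a cycle. In particular, the strongly polynomial count $O(m^2\log n)$ is tight, including its logarithmic factor. The network satisfies the nondegeneracy assumption of the algorithm, and its costs are used without further perturbation. We also give a five-node example on which the auxiliary procedure for canceling admissible cycles, with poor choices, takes $2(U-1)$ steps.

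## 1. INTRODUCTION

A cycle-canceling algorithm improves a feasible flow by repeatedly saturating a negative cycle of the residual network. Sokkalingam, Ahuja and Orlin [1996] combined this idea with capacity scaling. Their algorithm cancels cycles of residual capacity at least $\Delta$, and finds each one by a single application of Dijkstra's algorithm. Their *improved* algorithm ends each scaling phase by also canceling all cycles whose arcs have nonpositive reduced costs, and then moves $\Delta$ directly to the next scale at which work remains. They show that some new arc acquires a permanently large flow every $O(\log n)$ phases. This gives $O(m\log n)$ phases and $O(m^2\log n)$ shortest path computations.

There are good reasons to suspect that this bound is loose. The dual algorithm of Orlin [1993] needs only $O(m\log n)$ shortest path computations in total. For minimum mean cycle canceling, Radzik and Goldberg [1994] removed a factor $\log n$ of the same origin from the bound of Goldberg and Tarjan [1989]. The improved algorithm also leaves many choices open, and a good rule for making them might save work. We show that, in the worst case, neither a sharper analysis nor such a rule can save more than a constant factor.

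Figure 1 places this result beside the closest lower bounds known to us. Zadeh [1973] gave earlier bad examples for primal flow algorithms, and Le Bodic, Pavelka, Pfetsch and Pokutta [2015] gave a tight example for bit scaling over 0/1 polytopes. We know of no previous lower bound for the algorithm studied here. Independent copies of a small, slowly converging network, such as that of Queyranne [1980], cannot supply one, because the improved algorithm disposes of a network of constant size with a constant number of shortest path computations.

| No. | Algorithm | Lower bound | Reference |
|---|---|---|---|
| 1. | Augment along a path of maximum capacity | No bound in terms of $n$ and $m$ alone | Queyranne [1980] |
| 2. | Cancel a minimum mean cycle (costs at most $C$) | $\Omega(nm\min\{\log(nC),m\})$ cycles; tight | Radzik and Goldberg [1994] |
| 3. | Improved scaling cycle-canceling, any selection rule | $\Omega(m\min\{\log U,m\log n\})$ shortest paths; tight for $m=\Theta(n)$, $U\ge m$ | This paper |

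**Figure 1. Lower bounds for some primal flow algorithms.**

We make two contributions:

1. We construct instances on which every execution of the improved algorithm attains the bounds on the numbers of phases and of shortest path computations (Theorem 1).
2. We show that, contrary to the original analysis, the number of cycles canceled at the end of a phase can be exponential in the input size (Theorem 2). Our first result does not count these cycles.

The construction has three main parts. A *grid* of size $\Theta(m)$ can be filled with $\Theta(m)$ negative triangles that must be canceled one at a time. A *clock* causes the algorithm to fill and empty the grid at $\Theta(\log m)$ successive scales. *Dispensers* then restore both to their starting flows on a smaller scale. A restoration uses up only a constant number of arcs, so the process can be repeated $\Theta(m)$ times.

Theorem 1 concerns this algorithm, started from a prescribed flow, and says nothing about the complexity of the problem itself. Our instances have ties among shortest paths, which are caused by arcs that can never carry flow. The assumptions of the algorithm permit these ties, but our proof does not cover an implementation that perturbs the costs even when those assumptions hold. We make no attempt to optimize constants. All references to the algorithm are to the 1996 working paper, which we have not compared with the later journal version.

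## 2. PRELIMINARIES

Here we restate the algorithm in a convenient form and record how it changes node potentials.

### Assumptions

The improved algorithm works on an uncapacitated network $G$ with arc costs $c_{ij}$ and integer supplies. The residual network $G(x)$ of a flow $x$ contains every arc of $G$ and the *reversal* of every arc with positive flow. By a *cycle* we mean a simple directed cycle other than an arc followed by its own reversal. The algorithm assumes that $G$ has no antiparallel arcs, that the optimum is finite, and the following.

**Nondegeneracy Assumption.** *For no feasible flow $x$ does $G(x)$ contain a cycle of cost zero.*

### Heights

We use *heights* $y=-\pi$ in place of node potentials, so the reduced cost of $(i,j)$ is $c_{ij}+y(i)-y(j)$. Heights are *feasible* if every arc of $G$ has nonnegative reduced cost. They will be feasible throughout.

**Tight and Loose Arcs.** An arc of $G$ is *tight* if its reduced cost is zero, and *loose* otherwise.

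**Wide and Thin Arcs.** An arc is *wide* if its flow is at least $\Delta$, and *thin* otherwise. The network $G(x,\Delta)$ consists of the arcs of $G$ and the reversals of the wide arcs.

**Admissible Arcs.** The tight arcs and the reversals of all arcs with positive flow are *admissible*. So is any cycle made of them.

### The Improved Algorithm

Figure 2 states the algorithm. To *cancel* a cycle is to send as much flow around it as possible.

```
start with a feasible flow x;  y := 0;  Δ := mU;
while Δ ≥ 1 do                                              {a phase}
begin
    while some arc is both wide and loose do                {a call}
    begin
        choose such an arc (q, p);
        compute distances d(v) from q in G(x, Δ), measuring each
            arc by the positive part of its reduced cost;
        let dmax be the largest finite distance;
        y(v) := y(v) + d(v) − dmax for every node v reached;
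        if (q, p) is still loose then cancel the cycle formed by
            a shortest path from q to p and the reversal of (q, p);
    end;
    while there is an admissible cycle do                   {the cleanup}
        choose one and cancel it;
    Δ := half of the largest flow on a loose arc;
end;
```

**Figure 2. The improved scaling cycle-canceling algorithm.**

An *execution* is any way of choosing the arcs, shortest paths and admissible cycles. A cleanup does not change heights and never increases the flow on a loose arc. It terminates, because flows are integral and every admissible cycle has negative cost.

We call $q$ the *origin* of a call. Give every arc $(i,j)$ of $G$ the *length* $c_{ij}$. If the arc is wide, give its reversal the length $y(i)-y(j)$. The latter is at least $-c_{ij}$, with equality when the arc is tight. Let $\operatorname{dist}(v)$ be the distance from $q$ to $v$ in $G(x,\Delta)$ under these lengths. A call is *proper* if $\operatorname{dist}(p)<c_{qp}$.

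**Lemma 1.** *A proper call cancels a cycle and keeps the heights feasible. On the nodes reached, the new heights equal $\operatorname{dist}$ up to an additive constant. Every wide tight arc remains tight.*

**Proof.** The measure of a residual arc $(i,j)$ in Figure 2 equals its length plus $y(i)-y(j)$. Hence $d(v)=\operatorname{dist}(v)+y(q)-y(v)$, which gives the new heights. They are feasible among the nodes reached, and they leave $(q,p)$ loose. No arc leaves the set of nodes reached, and no height increases, so all other arcs remain feasible. A wide tight arc has measure zero in both directions, so its ends move equally. ♦

The original procedure deletes $(q,p)$ before computing distances. In a proper call this arc lies on no shortest path, so the deletion has no effect. All calls in our construction will be proper.

**Lemma 2.** *Let $\hat y$ be feasible heights on an induced subnetwork $X$. Suppose that every wide arc of $X$ is tight under both $\hat y$ and the current heights. Consider a proper call with origin outside $X$, and suppose that for some $\kappa$:*

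*(a) every shortest path to a node of $X$ enters $X$ only once, and if it enters at $v$, its length there is at least $\kappa+\hat y(v)$;*

*(b) every node of $X$ can be reached along $\hat y$-tight arcs from a node $v$ of $X$ with $\operatorname{dist}(v)\le\kappa+\hat y(v)$.*

*Then the new heights on $X$ equal $\hat y$ up to an additive constant.*

**Proof.** Every arc $(i,j)$ of $G(x,\Delta)$ inside $X$ has length at least $\hat y(j)-\hat y(i)$. Thus (a) gives $\operatorname{dist}\ge\kappa+\hat y$ on $X$, and (b) gives the opposite inequality. ♦

### Nominal Costs

The arcs of the machines and dispensers defined below have integer *nominal costs*. The true cost of the $i$th such arc exceeds its nominal cost by $2^{-i-4}$. These increments total less than $1/16$.

We often specify integer heights that are feasible for the nominal costs and whose tight arcs form a forest. To adapt them to the true costs, fix the height of one root in each tree and adjust the other heights to keep the tree tight. No height moves by more than $1/16$, so all other arcs remain loose. This adjustment is always understood. We write $\|X\|$ for the sum of the absolute arc costs of a subnetwork $X$.

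## 3. RECHARGING A NETWORK

In this section, we build a network that supplies another network with $J$ successively smaller copies of the same flow. Fix positive integers $w$ and $J$, and put

$$\sigma_j=(300w^2)^{J-j},\qquad R_j=\sigma_j+\dots+\sigma_J,\qquad R_{J+1}=0 .$$

The execution will consist of $J$ *rounds*. Within round $j$ we write $\sigma$ for $\sigma_j$. Note that

$$w^2R_{j+1}<\sigma/100\quad\text{and}\quad R_j<1.01\,\sigma. \tag{1}$$

### Machines

A *machine* is a network $P$ with the following properties.

- It is strongly connected and has two special nodes $T$ and $\rho$. The only arc entering $\rho$ is $(T,\rho)$, of nominal cost 0.
- It has a set of *inlets* $\beta$, with positive integer *weights* $K_\beta$ whose sum $K$ is at most $w^2$. The only arc entering an inlet comes from $\rho$.
- The arcs leaving an inlet $\beta$ include a *home arc* $(\beta,\gamma(\beta))$ and a *drain arc* $(\beta,T)$. The nodes $\gamma(\beta)$ need not be distinct. They are the leaves of a *collecting tree*, which is directed toward $T$ and contains neither $\rho$ nor an inlet.
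- It has two sets of integer heights, $\psi$ and $\psi'$, feasible for the nominal costs. Apart from $(T,\rho)$, which is tight under both, the tight arcs are exactly the home arcs under $\psi$ and exactly the drain arcs under $\psi'$.

### The Dispenser

Choose integers $Z>\max_v\{|\psi(v)|,|\psi'(v)|\}$ and $M>2\|P\|+2Z+2K+10$, and put $\Theta=J+10M$. The *dispenser* of $P$ has nodes $u_0,\dots,u_{2K}$, $v_0,\dots,v_{2K-1}$, $S_0$, $S_1$ and $T_1$. We also write $T_0=T$, $S_2=u_{2K}$ and $T_2=u_0$.

Assign each even index $i<2K$ to an inlet $\beta(i)$, so that inlet $\beta$ receives $K_\beta$ indices. For $0\le i<2K$, add the following *inner arcs*:

- the *spoke* $(S_{i\bmod 2},u_i)$ and the arcs $e_i=(u_i,v_i)$ and $f_i=(u_{i+1},v_i)$, all of cost 0;
- for even $i$, the arc $(u_i,\beta(i))$ of cost 0 and the arc $(v_i,\gamma(\beta(i)))$ of cost $3Z$;
- for odd $i$, the arc $(v_i,T_1)$ of cost $3Z$.

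Add arcs from $\rho$ to $T_1$, to each $v_i$, and to each $u_i$ with $i<2K$. Their costs are $M$, $2M$ and $3M$, respectively.

Finally, add three *valves*, numbered $s=0,1,2$. Valve $s$ has a *return arc* $(T_s,S_s)$ of cost $\Theta$. For $1\le j\le J$ it also has a node $\tau_{sj}$, an arc $(T_s,\tau_{sj})$ of cost 0, and an arc $(S_s,\tau_{sj})$ of cost $j-\Theta$.

The nodes $\tau_{0j}$ and $\tau_{1j}$ have demand $K\sigma_j$, and $\tau_{2j}$ has demand $\sigma_j$. The *source* $S_s$ supplies the total demand of valve $s$. All other supplies are zero. A machine with its dispenser is a *module*. The *core* of a module consists of all its nodes except the sources and the demand nodes.

Let $\theta_{sj}=c(S_s,\tau_{sj})-c(T_s,\tau_{sj})$ and $\theta_{s0}=-c(T_s,S_s)$. These numbers increase strictly with $j$. Valve $s$ is in *position $j$* if $y(T_s)-y(S_s)=\theta_{sj}$ and each $\tau_{si}$ has its largest feasible height. In this position, $(S_s,\tau_{si})$ is tight exactly when $i\le j$, and $(T_s,\tau_{si})$ is tight exactly when $i\ge j$.

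The valve is *open* if, for some $i$, the arc $(S_s,\tau_{si})$ is tight and $(T_s,\tau_{si})$ carries flow. Otherwise it is *closed*. Return arcs will always be empty, and inner arcs leaving a source will always be loose. Hence **no admissible cycle contains the source or a demand node of a closed valve.**

**Resting Flow.** In the resting flow of round $j$, every spoke, every $f_i$ and every arc leaving a node $v_i$ carries $R_j$. The flow entering $P$ follows the collecting tree. The node $\tau_{si}$ is served by $S_s$ if $i<j$, and by $T_s$ otherwise. All other arcs are empty.

**Working Flow.** The working flow of the dispenser differs from its resting flow as follows. Every $f_i$ carries $R_{j+1}$. For odd $i$, the arc $e_i$ carries $\sigma$. For even $i$, the arc $(u_i,\beta(i))$ carries $\sigma$, and the arc leaving $v_i$ carries $R_{j+1}$. The node $\tau_{2j}$ is served by $S_2$.

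Under the working flow, inlet $\beta$ receives $K_\beta\sigma$ units. It is *charged* if it sends all of them along its home arc, and *drained* if it sends all of them along its drain arc. The machine is charged or drained if all its inlets are, and its only other flow is on the collecting tree. By (1), less than $\sigma/100$ enters the collecting tree directly from the dispenser.

### Operating the Dispenser

Figure 3 specifies heights on a module for the four *steps* of round $j$. In each step $T_1$ has height 0.

| Step | $P$ | $u_i$ ($i<2K$) | $v_i$ | Positions of valves 0, 1, 2 | Tight arcs in the core, besides $(T,\rho)$ |
|---|---|---|---|---|---|
| 1 | $\psi$ | $Z+i$ | $Z+i$ | $j-1,\ j-1,\ j$ | home arcs and all $e_i$ |
| 2 | $\psi$ | $\psi(\beta(i))$ for even $i$; $Z$ for odd $i$ | $-Z$ | $j-1,\ j-1,\ j$ | home arcs and all $(u_i,\beta(i))$ |
| 3 | $\psi'$ | $Z$ | $-Z$ | $j,\ j-1,\ j$ | drain arcs |
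| 4 | $\psi'$ | $Z$ | $-Z$ | $j,\ j,\ j$ | drain arcs |

**Figure 3. Heights for the four steps.**

The last column follows by substitution. By the choice of $M$ and $\Theta$, all arcs leaving $\rho$ and all inner arcs leaving sources are loose. The heights on the core do not depend on $j$.

**Lemma 3.** *Whichever cycles they choose, the cleanups have the following effects.*

*(a) Start from the resting flow of round $j$. Cleanups under the heights of Steps 1 and 2, in turn, produce the working flow and a charged machine.*

*(b) Start from the working flow and a drained machine. Cleanups under the heights of Steps 3 and 4, in turn, produce the resting flow of round $j+1$.*

**Proof.** In all four steps, $\rho$ lies on no admissible cycle. The arcs carrying flow form an acyclic graph, so no cycle consists of reversals alone.

*Step 1.* Only valve 2 is open. No admissible arc enters an inlet, and none leads from a node $u_i$ or $v_i$ to $P$ or $T_1$. Since the arcs $f_i$ are loose, the only admissible cycle is

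$$u_0,\ v_0,\ u_1,\ v_1,\ \dots,\ u_{2K},\ \tau_{2j},\ u_0 .$$

Its capacity is $\sigma$. Canceling it moves $\sigma$ units from each $f_i$ to $e_i$ and closes the valve.

*Step 2.* All valves are closed. A node $u_i$ with odd $i$ can be left only toward $S_1$, so it lies on no admissible cycle. No cycle can enter $T_1$ or $T$. Hence none contains a node $v_i$ with odd $i$, or an internal node of the collecting tree.

Thus a cycle can use only the inlets, the nodes $\gamma(\beta)$, and the nodes $u_i,v_i$ with even $i$. Such a node $v_i$ can be traversed only from $\gamma(\beta(i))$ to $u_i$. The admissible cycles are therefore

$$u_i,\ \beta(i),\ \gamma(\beta(i)),\ v_i,\ u_i\qquad(i\text{ even}).$$

Each has capacity $\sigma$ until it is canceled, and its cancellation empties $e_i$. This proves (a).

*Step 3.* An inlet can be entered only from $T$, so no admissible cycle uses a drain arc in the forward direction. Every admissible cycle therefore consists of $S_0,\tau_{0j},T_0$ and the reversal of a flow-carrying path from $S_0$ to $T_0$. These paths are $S_0,u_i,\beta(i),T_0$ for even $i$, since the remaining flow of $u_i$ goes to $T_1$ or to valve 2. Each such cycle is canceled once, with $\sigma$ units.

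*Step 4.* The same argument applies to valve 1. The flow-carrying paths from $S_1$ to $T_1$ are $S_1,u_i,v_i,T_1$ for odd $i$, and each loses $\sigma$ units. This proves (b). ♦

We next show that the dispenser can be ignored between Steps 2 and 3.

**Lemma 4.** *Suppose that the dispenser carries its working flow, its wide arcs are tight, the arcs leaving $\rho$ are empty, and $2\sigma\le\Delta\le300w^2\sigma$. Consider a proper call that either originates in $P$, or originates outside the module, reaches it, and can enter it only at nodes of $P$ other than $\rho$. Then:*

*(a) shortest paths to nodes of $P$ avoid the dispenser;*

*(b) after the call, all inner arcs are loose and all valves are in position $j-1$;*

*(c) no cycle canceled by a cleanup under the new heights meets the dispenser.*

**Proof.** All inner arcs are thin, as is $(S_2,\tau_{2j})$. The arcs $(S_s,\tau_{si})$ with $i<j$ are wide. A source can be entered only through its own valve, so a simple path can cross a valve only from $T_s$ to $S_s$. The shortest crossing has length $-\theta_{s,j-1}\ge10M$.

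A path into the dispenser first visits $T$. Suppose that a simple path later returns to $P$. Its portion after $T$ uses a valve crossing or an arc from $\rho$ to the dispenser, and so has length at least $M-\|P\|$. Every node of $P$ can be reached from $T$ within $P$ at length at most $\|P\|$. This proves (a).

Normalize the new height of $T$ to zero. Nodes of $P$ then have height at most $\|P\|$. The nodes $T_1$, $v_i$ and $u_i$ (for $i<2K$) have heights within 1 of $M$, $2M$ and $3M$. Each source has height $y(T_s)-\theta_{s,j-1}\ge10M$. Every inner arc has nonnegative cost and descends strictly, which proves (b).

All valves are now closed. Once their sources and demand nodes are removed, no admissible arc leads from the dispenser into $P$. The admissible arcs remaining within the dispenser are reversals of inner arcs, and these form an acyclic graph. This proves (c). ♦

## 4. THE GRID

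We now describe the machine in which most calls take place. Put $Q=3^{20}$, and fix $L\ge1$ with $Q^L\le w$. For each *level* $\ell=1,\dots,L$, put

$$\delta_\ell=9Q^{L-\ell}\sigma .$$

### Construction

**Cells.** For each $(t,z)\in\{1,\dots,w\}^2$ there is a *cell* with three nodes $a,a',a''$. Its arcs $(a,a')$ and $(a',a'')$ have cost 0, and its arc $(a,a'')$ has cost $-1$.

**Lines.** For $0\le k\le17$, the cells with a given value of $z-kt$, ordered by $t$, form a *line of slope $k$*. The line uses the arc $(a,a')$ of each of its cells if $k\le8$, and the arc $(a',a'')$ if $k\ge9$. We join these arcs into a directed path by *links* of cost $3k^2$. Every cell lies on one line of each slope, and there are at most $171w$ lines.

Define a function $\varphi_k$ on the nodes of cell $(t,z)$ as $3(2kz-k^2t)$ plus an offset. The offsets of $(a,a',a'')$ are $(0,0,-2)$ if $k\le8$, and $(2,0,0)$ if $k\ge9$. Let $B$ be an integer that exceeds by at least $3w+10$ both every $|\varphi_k(v)|$ and the total absolute cost of the cell arcs and links. Put

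$$\eta_\ell=-2B(L+1-\ell),\qquad H=10LB .$$

**Outlets.** Each line $\lambda$ has two further nodes, $o_\lambda$ and $\gamma_\lambda$. There are arcs of cost 0 from the last node of $\lambda$ to $o_\lambda$, from $\gamma_\lambda$ to $o_\lambda$, and from $o_\lambda$ to $T$. The last two kinds form the collecting tree.

**Inlets.** For each level $\ell$ and line $\lambda$ there is an inlet $\beta_{\ell\lambda}$ of weight $9Q^{L-\ell}$, which thus receives $\delta_\ell$ units. It has a home arc to $\gamma_\lambda$ of cost $2B$, a drain arc of cost $\eta_\ell$, and a *feed arc* of cost 0 to the first node of $\lambda$.

We add the arc $(T,\rho)$, arcs of cost $2H$ from $\rho$ to the inlets, and arcs of cost $H$ from $\rho$ to all other nodes except $T$. The total weight of the inlets is at most $171w\cdot18Q^{L-1}\le w^2$.

Figure 4 defines $\psi$, $\psi'$ and further heights $Y_{\ell k}$.

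| Nodes | $\psi$ | $\psi'$ | $Y_{\ell k}$ |
|---|---|---|---|
| $(a,a',a'')$ in cell $(t,z)$ | $B-3t+(2,1,0)$ | as in $\psi$ | $\varphi_k$ |
| $o_\lambda$ | $1$ | $1$ | $\varphi_k$(last node of $\lambda$) if $\lambda$ has slope $k$; otherwise $-B$ |
| $\gamma_\lambda$ | $4B$ | $2$ | $B$ |
| $\beta_{h\lambda}$, $h\ge\ell$ | $2B$ | $-\eta_h$ | $\varphi_k$(first node of $\lambda$) if $h=\ell$ and $\lambda$ has slope $k$; otherwise $B$ |
| $\beta_{h\lambda}$, $h<\ell$ | $2B$ | $-\eta_h$ | $\eta_\ell-B-\eta_h$ |
| $T$ and $\rho$ | $\eta_1$ | $0$ | $\eta_\ell-B$ |

**Figure 4. Heights on the grid.**

Substitution shows that $\psi$ and $\psi'$ have the required tight arcs, so the grid is a machine.

**Lemma 5.** *The heights $Y_{\ell k}$ are feasible. Their tight arcs are $(T,\rho)$, the drain arcs of the levels $h<\ell$, and the paths from $\beta_{\ell\lambda}$ along $\lambda$ to $o_\lambda$ for the lines $\lambda$ of slope $k$.*

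**Proof.** In each cell, the arc used by slope $k$ has nominal reduced cost 0, and the other two have 1 and 2. A link of slope $i$ has nominal reduced cost $3(i-k)^2$, plus the offset of its tail, minus that of its head. This is 0 when $i=k$, and at least 1 otherwise.

The claim for arcs at inlets and outlets follows from $|\varphi_k|<B$ and $\eta_{h+1}-\eta_h=2B$. Any two heights differ by at most $5LB<H$, so the arcs leaving $\rho$ are loose. ♦

When adjusting $Y_{\ell k}$ to the true costs, we root each tight line at its first cell node. The heights of the cell nodes and of the nodes $o_\lambda,\gamma_\lambda$ are then independent of $\ell$.

### Signals

A *signal* is a set of arcs with a common tail outside the grid module. We identify the tails in Section 5.

**Load Signal $(\ell,k)$.** This signal has an arc of cost $Y_{\ell k}(v)$ to each inlet $v$ and to $v=T$. It also has an arc of cost 0 to a *pattern node* $\Phi_k$, which is shared by all levels. The node $\Phi_k$ has an arc of cost $Y_{\ell k}(v)$ to every remaining node $v\ne\rho$ of the grid.

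**Drain Signal $\ell$.** This signal has an arc of cost $-c(\beta,T)$ to each inlet $\beta$ of level $\ell$.

A proper call *transmits* a signal if it originates outside the grid module, can enter that module only through signals, reaches the grid, and has all its shortest paths to the grid passing through the given signal.

For the rest of this section, the dispenser carries its working flow and its wide arcs are tight. Lemma 4 preserves these conditions and allows us to consider the grid alone.

The grid is in *state $(\ell,k)$*, for $0\le k\le18$, if:

- the inlets of the levels $h<\ell$ are drained, and their drain arcs are tight;
- each inlet $\beta_{\ell\lambda}$ whose line has slope less than $k$ sends its flow along $\lambda$ to $o_\lambda$;
- all other inlets are charged, and the only other flow is on the collecting tree.

A charged grid is in state $(1,0)$, and a grid in state $(L+1,0)$ is drained. In state $(\ell,k)$ with $\ell\le L$, a cell arc carries at most $9\delta_\ell$. Every other arc of the grid, except the drain arcs of earlier levels, carries less than $1.1\delta_\ell$.

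**Lemma 6.** *Suppose that the grid is in state $(\ell,k)$ with $k\le17$, and that $13\delta_\ell\le\Delta\le Q\delta_\ell$. A call transmitting load signal $(\ell,k)$, followed by a cleanup, leaves the grid in state $(\ell,k+1)$ with heights $Y_{\ell k}$, up to a constant.*

**Proof.** The wide arcs of the grid are the drain arcs of earlier levels. Lemmas 2 and 5 therefore give the heights.

We first discard nodes that lie on no admissible cycle. The node $\rho$ cannot be left. The node $T$ can be entered only from drained inlets, and these can be entered only from $T$. If $\lambda$ does not have slope $k$, then $o_\lambda$ can be entered only from $T$, and $\gamma_\lambda$ only from $o_\lambda$. Among the undrained inlets, only those of level $\ell$ and slope $k$ can be left.

Label each remaining node with the value $z-kt$ of its cell, or of its line of slope $k$. The reversal of a link of slope $i<k$ raises the label by $k-i$. All other remaining admissible arcs preserve it. Thus a cycle stays within one label.

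In each cell, the node not used by slope $k$ cannot be left without changing the label. The only admissible cycle with the label of $\lambda$ is therefore the one that runs from $\beta_{\ell\lambda}$ along $\lambda$ to $o_\lambda$ and returns through $\gamma_\lambda$. Canceling it moves exactly $\delta_\ell$ units and empties the home arc. ♦

### Emptying the Grid

The next two cleanups can choose among many cycles. We shall need only the following description of their outcome.

**Lemma 7.** *Suppose that at the start of a cleanup the arcs leaving $\rho$ are empty, the drain arcs of the levels up to $h$ are tight, and all arcs leaving the inlets of later levels are loose. At its end, the arcs at $\rho$ are empty, the inlets of the levels up to $h$ are drained, and the flows leaving the later inlets are unchanged.*

**Proof.** An inlet of a later level has no admissible outgoing arc in the grid, so it lies on no canceled cycle.

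At the end, the flow-carrying arcs contain no directed cycle, since its reversal would be admissible. Flow leaves the grid only at $T$, so every flow-carrying arc extends to a flow-carrying path to $T$. Hence $(T,\rho)$ is empty, and so are the arcs leaving $\rho$.

Suppose that an inlet with a tight drain arc sent flow along another arc. The reversal of the resulting path to $T$, together with the drain arc, would be an admissible cycle. ♦

To apply this lemma, suppose that a call reaches an inlet $\beta$ by a shortest path through $\rho$. Then $\operatorname{dist}(\beta)\ge\operatorname{dist}(\rho)+2H$. Every node of the grid other than an inlet has distance at most $\operatorname{dist}(\rho)+H+1$, and the arcs leaving $\beta$ have cost at least $-2LB$. Therefore

$$\text{all arcs leaving }\beta\text{ become loose.} \tag{2}$$

**Lemma 8.** *Suppose that a phase begins with $\Delta=4.5\delta_\ell$, with the grid in state $(\ell,18)$ under heights $Y_{\ell,17}$, and with no wide loose arc outside the grid. Then the phase makes exactly $w^2$ calls, all proper. At its end:*

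*(a) the arcs at $\rho$ are empty, the flows leaving all inlets are as they were at the start, and the drain arcs of earlier levels are tight;*

*(b) every loose arc of the grid carries less than $1.1\delta_\ell$.*

**Proof.** Initially the arcs $(a,a')$ and $(a',a'')$ of each cell carry $9\delta_\ell$. The first is loose and the second is tight. The only other wide arcs of the grid are the tight drain arcs of earlier levels.

Consider a call on $(a,a')$ in a cell whose flow has not yet changed. The path $a,a'',a'$ has nominal length $-1$, so the call is proper.

Any simple path from $a$ to $a'$ that leaves the cell must pass through $T$, because links increase $t$ and are thin. It leaves $T$ by reversing a drain arc or by passing through $\rho$, at length at least $2B-1$. It uses no drain arc in the forward direction, since no inlet can be reached before $T$. Its other arcs have total length greater than $-B$. Such a path therefore has positive length.

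The call consequently cancels the triangle of this one cell. It moves $9\delta_\ell$ units to the arc $(a,a'')$, which is now tight. In every unchanged cell, $(a',a'')$ remains tight by Lemma 1. Feasibility of $(a,a'')$ then forces $(a,a')$ to remain loose. Hence each cell requires exactly one call, in whatever order the cells are chosen.

After the last call, every loose arc carries less than $1.1\delta_\ell$, and the cleanup preserves this bound. The inlets of level $\ell$ and later can be reached only from $\rho$. By (2), Lemma 7 applies with $h=\ell-1$ and gives (a). ♦

**Lemma 9.** *Suppose that the grid is as left by Lemma 8, and that $1.5\delta_\ell\le\Delta\le3\delta_\ell$. A call transmitting drain signal $\ell$, followed by a cleanup, leaves the grid in state $(\ell+1,0)$.*

**Proof.** Let $\kappa$ be the distance to the tail of the signal. Each inlet $\beta$ of level $\ell$ is reached at length $\kappa-c(\beta,T)$, and its drain arc reaches $T$ at length $\kappa$.

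Any other simple path from the signal to $T$ leaves its first inlet at length at least $\kappa+2B-1$. It meets no further inlet, because all home and feed arcs are thin. Its remaining length is greater than $-B$. Hence $\operatorname{dist}(T)=\kappa$.

Reaching an inlet of level $\ell$ through $\rho$ is longer than reaching it through the signal. Thus all drain arcs of level $\ell$ become tight. Those of earlier levels remain tight, and (2) applies to the later inlets.

By Lemma 7 with $h=\ell$, the cleanup leaves all levels up to $\ell$ drained and all later levels charged. No flow then enters the cells. Since the final flow is acyclic, the cell arcs and links are empty. ♦

## 5. THE CLOCK

Our second machine makes the algorithm transmit the signals in the right order. List the $\Gamma=19L$ signals by increasing level. Within level $\ell$, list the load signals $(\ell,0),\dots,(\ell,17)$ and then the drain signal.

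The clock has one inlet $\beta_g$ for the $g$th signal, and this inlet is the tail of that signal. Its weight $K_g$ is given by

$$K_g\sigma=\begin{cases}3^{20-k}\delta_\ell&\text{for load signal }(\ell,k),\\[2pt] 3\delta_\ell&\text{for drain signal }\ell.\end{cases}$$

These weights are decreasing powers of 3 and do not depend on the round. The largest is $9Q^L$, so their sum is at most $w^2$.

Let $E$ be the total absolute cost of the grid module, the signals and the arcs leaving the nodes $\Phi_k$. Choose an integer $D>2E+4$. Besides $(T,\rho)$, the clock has the following arcs for each $g$:

- a home arc $(\beta_g,\gamma_g)$ and a collecting arc $(\gamma_g,T)$, both of cost 0;
- a drain arc of cost $-D(\Gamma+1-g)$;
- an arc $(\rho,\beta_g)$ of cost $D(\Gamma+2)$.

For $\psi$, give all $\beta_g$ and $\gamma_g$ height 0, and give $T$ and $\rho$ height $-D\Gamma-1$. For $\psi'$, give $\beta_g$ height $D(\Gamma+1-g)$, give $\gamma_g$ height 1, and give $T$ and $\rho$ height 0. Thus the clock is a machine, and we give it its own dispenser.

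The clock is *ready for tick $g$* if:

- the inlets before $\beta_g$ are drained, with tight drain arcs;
- the other inlets are charged, with tight home arcs;
- all collecting arcs are loose, and the arcs at $\rho$ are empty.

A charged clock under heights $\psi$ is ready for tick 1. As in Section 4, we assume that the dispenser carries its working flow and that its wide arcs are tight.

**Lemma 10.** *Suppose that the clock is ready for tick $g$, and that $K_g\sigma/2\le\Delta\le K_g\sigma$. A call on $(\gamma_g,T)$ is proper and transmits the $g$th signal. It leaves the clock ready for tick $g+1$, with no admissible cycle in the clock module.*

**Proof.** By Lemma 4 we may ignore the dispenser. The wide arcs of the clock are $(\beta_g,\gamma_g)$, $(\gamma_g,T)$ and the earlier drain arcs. The unique shortest path to $T$ is $\gamma_g,\beta_g,T$, of nominal length $-D(\Gamma+1-g)$. The call is therefore proper, and it drains $\beta_g$.

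All other nodes of the clock are reached through $T$. An earlier inlet $\beta_h$ is reached by reversing its drain arc, at nominal distance $D(g-h)$. A later inlet is reached through $\rho$, at nominal distance $D(g+1)$. Each $\gamma_h$ with $h\ne g$ is reached by its home arc. It follows that the clock is ready for tick $g+1$, and that the later drain arcs are loose.

Along admissible arcs, $T$ can now be entered only from drained inlets, and these only from $T$. Also, $\rho$ can be entered only from $T$. Deleting $T$ and $\rho$ leaves a forest, so there is no admissible cycle.

Finally, every node of the grid can be reached through the signal of $\beta_g$ at length at most $E+1$. A simple path through another signal has length at least $D-1-E>E+1$. ♦

## 6. A TIGHT LOWER BOUND

In this section, we complete the network and follow an arbitrary execution on it.

### Switches

It remains to impose the heights of Figure 3. For each round and each of its four steps, add a *switch* with three nodes $q,r,p$. The arc $(q,p)$ has cost 1, and the arcs $(q,r)$ and $(r,p)$ have cost 0. The node $q$ supplies, and $p$ demands, the amount $N$ listed for that step in Figure 5. This amount initially flows on $(q,p)$.

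| Phase | $N$ | Designated arcs |
|---|---|---|
| Step 1 | $300w^2\sigma$ | $(q,p)$ in its switch |
| Step 2 | $100w^2\sigma$ | $(q,p)$ in its switch |
| *Then, for $\ell=1,\dots,L$:* | | |
| Load $(\ell,k)$, for $k=0,\dots,17$ | $3^{20-k}\delta_\ell$ | the corresponding collecting arc of the clock |
| Main phase of level $\ell$ | $9\delta_\ell$ | all $w^2$ arcs $(a,a')$ |
| Drain $\ell$ | $3\delta_\ell$ | the corresponding collecting arc of the clock |
| *Finally:* | | |
| Step 3 | $9\sigma$ | $(q,p)$ in its switch |
| Step 4 | $3\sigma$ | $(q,p)$ in its switch |

**Figure 5. The $20L+4$ phases of a round.**

Each value of $N$ is at most a third of the preceding one. This also holds from one round to the next.

For each module and each step, let $\hat y$ denote the heights of Figure 3. Add a pattern node with an arc of cost $\hat y(v)$ to every node $v$ of the core. This node is shared by all rounds. From the node $q$ of each switch, add the following arcs for each of the two modules:

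- an arc of cost 0 to the pattern node of its step;
- an arc of cost $\hat y(S_s)$ to each of the three sources.

Let $D'$ be twice the total absolute cost of all arcs defined so far. Subtract $D'$ from the cost of every arc that leads from a switch to a source or a pattern node of the grid module.

A call on the arc $(q,p)$ of a switch is proper and moves its flow to $q,r,p$. Suppose that the wide arcs of both modules are tight under both the current heights and $\hat y$. Then Lemma 2 applies to the clock module with $\kappa=0$. It also applies to the grid module with $\kappa=-D'$, because a simple path entering that module from the clock has length at least $-D'/2\ge\kappa+\hat y(v)$. The call therefore imposes the heights of its step on both modules.

No arc enters a switch, so its heights change only in its own call.

### The Starting Point

Start both modules with the resting flow of round 1. The switches, pattern nodes and modules each have total supply zero, and the arcs between these parts order them acyclically. Those arcs therefore carry no flow in any feasible solution, and lie on no residual cycle.

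A cycle in a switch has cost $\pm1$. The cost of a cycle in a module is an integer plus a signed sum of distinct increments $2^{-i-4}$, and so is nonzero. Thus the nondegeneracy assumption holds. There are no antiparallel arcs.

Every directed cycle of $G$ lies in a module. It has positive cost, because the heights of Step 1 are feasible and their tight arcs contain no directed cycle. Subtracting a sufficiently small rational number from every arc cost and computing shortest paths therefore gives heights under which all arcs are loose.

Replace the costs by their reduced costs under these heights, and scale them to positive integers. The algorithm depends on the costs only through reduced costs, so starting with $y=0$ on the new costs is equivalent to starting with these heights on the old ones. We continue to use the old costs in the analysis.

In the first phase, $\Delta=mU$ exceeds every flow. There are no tight arcs and the flow is acyclic, so this phase changes nothing.

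**Lemma 11.** *After its first phase, every execution performs the phases of Figure 5 for $j=1,\dots,J$. Each main phase makes $w^2$ calls, each other phase makes one call, and all calls are proper.*

**Proof.** We use induction along the list of phases, assuming that the earlier ones had the effects described in Lemmas 3 and 6–10.

At the start of the next listed phase, the designated arcs are loose and carry between $N$ and $N+\sigma/100$. We claim that every other loose arc carries less than $N/2$.

*Switches.* A used switch has no flow on a loose arc. A later switch carries at most $N/3$.

*Modules before Steps 1 and 2.* The arcs serving the nodes $\tau_{si}$ with $i<j$ are tight. Every other arc carries at most $w^2R_j<N/2$.

*Dispensers in the other phases.* A loose arc carries at most $R_j<1.5\sigma\le N/2$.

*The clock in the other phases.* The only loose arcs with flow are collecting arcs. Those not designated carry at most $N/3+\sigma/100$.

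*The grid in the other phases.* Before a load phase, a loose arc carries at most $9\delta_\ell\le N/3$. Before a main or drain phase, an undesignated loose arc carries less than $1.1\delta_\ell$. Before Steps 3 and 4, a loose arc carries less than $\sigma/100$.

This proves the claim. It follows that $N/2\le\Delta\le0.51N$, and that the wide loose arcs are exactly the designated ones.

In a load or drain phase, Lemma 10 shows that the required signal is transmitted, and Lemma 6 or Lemma 9 gives its effect. In a main phase, $\Delta=4.5\delta_\ell$ and Lemma 8 applies.

In Steps 1 and 2, the only wide arcs in the modules are those serving the nodes $\tau_{si}$ with $i<j$. In Steps 3 and 4, the arcs serving $\tau_{0j}$ and $\tau_{1j}$ are wide as well, and in Step 3 so are the drain arcs. All these arcs are currently tight, and are tight under the corresponding heights of Figure 3. The switch therefore imposes those heights, and Lemma 3 applies to both modules.

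In each phase other than a main phase, the single call makes its designated arc thin and adds flow only to tight arcs. By Lemma 1, no wide loose arc remains.

Finally, a switch or module that is not reached during a phase keeps its flow and its heights. It had no admissible cycle before the phase, so the cleanup leaves it unchanged. ♦

### Counting

Every execution has at least $20JL$ phases and makes at least $JLw^2$ calls.

The two modules have $O(w^2+J)$ arcs. The signals have $O(wL^2)=O(w^2)$ arcs. There are a constant number of pattern nodes, each with $O(w^2)$ outgoing arcs, and each of the $4J$ switches contributes $O(1)$ arcs. The network therefore has at most $C_0(w^2+J)$ arcs, for an absolute constant $C_0\ge150$. It is connected and has at least $3w^2$ nodes. Its largest supply or demand is $(300w^2)^J$.

Given a sufficiently large $m$ and any $U\ge m$, choose

$$w=\left\lfloor\sqrt{\frac{m}{2C_0}}\right\rfloor,\qquad L=\lfloor\log_Q w\rfloor,\qquad J=\min\left\{w^2,\left\lfloor\frac{\log U}{\log(300w^2)}\right\rfloor\right\}.$$

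Since $300w^2\le m\le U$, we have $J\ge1$. The network has at most $m$ arcs, and its supplies and demands are at most $U$. Moreover, $w^2=\Theta(m)$ and $JL=\Omega(\min\{\log U,m\log m\})$. This proves our main result.

**Theorem 1.** *For every sufficiently large $m$ and every $U\ge m$, there is an uncapacitated network, with a feasible integral flow $x$, that has the following properties. The network has $\Theta(m)$ nodes, at most $m$ arcs, positive integer costs, and integer supplies of magnitude at most $U$, and it satisfies the nondegeneracy assumption. Every execution of the improved scaling cycle-canceling algorithm from $x$, on these costs, performs*

$$\Omega(\min\{\log U,\ m\log m\})\ \text{phases}$$

*and*

$$\Omega(m\min\{\log U,\ m\log m\})\ \text{shortest path computations}.$$

*Each of these computations cancels a cycle. In particular, for $U\ge m^m$ every execution performs $\Omega(m^2\log m)$ shortest path computations.*

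## 7. THE LENGTH OF A CLEANUP

Lemma 6(c) of Sokkalingam, Ahuja and Orlin [1996] asserts that each cancellation in a cleanup decreases the number of admissible arcs, from which they deduce that a cleanup cancels at most $m$ cycles. However, sending flow along a tight arc can create an admissible reversal.

Their bound on the number of phases is unaffected by this. Every admissible cycle contains the reversal of a loose arc, and during a cleanup the flows on loose arcs are below $\Delta$ and do not increase. A cleanup therefore sends at most $m\Delta$ units in total, which is all that their Lemma 7 needs from it. The number of cancellations, on the other hand, can be large. We show this by adapting the classical example in which the Ford–Fulkerson method repeatedly reverses an arc of unit capacity.

Take two supply nodes 1 and 2, with supplies $U$ and $U-1$. Take three demand nodes 3, 4 and 5, with demands $U-1$, $U-1$ and 1. Include all six arcs from supply nodes to demand nodes. The arcs $(2,3)$ and $(1,4)$ have cost 1, and the others have cost 0. Every cycle has cost $\pm1$ or $\pm2$, so the nondegeneracy assumption holds.

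Start with $x_{23}=x_{14}=U-1$ and $x_{15}=1$. The first phase makes no call, and its cleanup runs with $y=0$. The cycles

$$1,\ 3,\ 2,\ 5,\ 1\qquad\text{and}\qquad 2,\ 4,\ 1,\ 5,\ 2$$

are admissible in alternation. Each has capacity 1, since it reverses the arc currently serving node 5. A pair of cancellations lowers each of $x_{23}$ and $x_{14}$ by one, so the pair can be repeated $U-1$ times. Hence a polynomial bound on the total running time requires a rule for choosing admissible cycles. By Theorem 1, no such rule lowers the worst-case number of shortest path computations.

**Theorem 2.** *For every integer $U\ge2$, there is a transportation problem with five nodes, six arcs and supplies at most $U$ that satisfies the nondegeneracy assumption, and on which some execution of the improved scaling cycle-canceling algorithm, from a suitable feasible flow, cancels $2(U-1)$ cycles in its first cleanup.*
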